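# Uniform convergence of adaptive graph-based regularization without covering numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hein proved that the regularizer of a random neighborhood graph with degree-dependent weights converges, uniformly over Hölder balls, to a weighted Dirichlet energy on the data manifold. We give a short proof whose only concentration tool is Bernstein's inequality for independent real variables. After a first-order Taylor expansion, the regularizer is controlled by the degrees, the local second moments and a histogram of the sample, none of which involves the function. The proof covers manifolds with boundary and every real weight exponent. It also gives a faster rate on a larger function class.

## 1 Introduction

A learning algorithm that penalizes functions by their energy on a neighborhood graph chooses its function after seeing the data. The continuum limit of the penalty is therefore needed uniformly over a function class. Following a result for single functions in [3], Hein [13, Theorem 6] established such a limit, with rates, for Hölder balls on a compact $m$-dimensional submanifold of $\mathbb R^d$. His proof bounds the covering numbers of these balls on manifolds with boundary and applies an inequality for U-statistics to each element of a cover. It treats the bias with a second-order kernel expansion from [14] and the theory of manifolds of bounded geometry. The aim of this paper is to prove the theorem without any of these tools.

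The idea of obtaining uniformity in the function from a Taylor expansion is known for the graph Laplacian itself, see Giné and Koltchinskii [11] and Guérin, Nguyen and Tran [12]. Closest to our argument is Calder [4, Theorem 5]. Working on the flat torus, he expands the function at each vertex and applies Bernstein's inequality to the local moments of the sample. We borrow this step. For $n$ points and bandwidth $h$, these results on the operator require $nh^{m+2}\to\infty$, whereas Hein's theorem admits smaller bandwidths for sufficiently smooth classes. They also do not treat boundary points or degree-dependent weights.

For the energy of one fixed smooth function on a manifold without boundary, the error bound $O(h^2+\sqrt{\log n/(nh^m)})$ was obtained in [6, 7] by means of V-statistics. Discrete and continuous energies have also been compared through transport maps [10, 5], which adds the ratio of the transport distance to $h$ to the error.

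We apply the Taylor expansion to the energy at each vertex. Only the first order is needed, and vertices near the boundary only have to be counted. Two further ingredients are familiar. Local second moments are used to estimate tangent spaces, see e.g. [1], and comparing two measures on the cells of a partition is a classical way to handle all Lipschitz functions at once [9]. Our contribution is to combine these elementary steps into a complete proof of Hein's theorem.

## 2 The graph regularizer and its continuum limit

This section recalls the two functionals of [13] and previews the result. The precise assumptions are in Section 4.1.

### 2.1 The smoothness functional of the graph

Let $X_1,\dots,X_n$ be independent samples from a probability measure $P$ on $M\subset\mathbb R^d$. Given a kernel $k$ with $k(0)=0$, a bandwidth $h>0$ and an exponent $\lambda\in\mathbb R$, put

$$d_i=\frac1{nh^m}\sum_{j=1}^n k\big(\|X_i-X_j\|^2/h^2\big),$$

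$$S_{\lambda,h,n}(f)=\frac{1}{2n(n-1)h^{m+2}}\sum_{i,j=1}^n\frac{k\big(\|X_i-X_j\|^2/h^2\big)}{(d_id_j)^\lambda}\,\big(f(X_j)-f(X_i)\big)^2 .$$

Terms in which the kernel vanishes are read as zero. The normalization by the degrees $d_i$ goes back to Coifman and Lafon [8].

### 2.2 The limit functional

Let $p$ be the density of $P$ with respect to the volume element $dV$ of $M$. With $\gamma=2-2\lambda$, define

$$S_{\Delta_\gamma}(f)=\int_M\|\nabla f\|^2p^{\gamma}\,dV,$$

$$C_1=\int_{\mathbb R^m}k(\|y\|^2)\,dy,\qquad C_2=\int_{\mathbb R^m}k(\|y\|^2)\,y_1^2\,dy,\qquad c=\frac{C_2}{2C_1^{2\lambda}}.$$

In [13] the constant $c$ is printed as $C_2/(2C_1^{\lambda})$, which agrees with ours if $C_1=1$ or $\lambda=0$. In general the exponent must be $2\lambda$, because replacing $k$ by $tk$ multiplies $S_{\lambda,h,n}$ by $t^{1-2\lambda}$.

**Sketch of main result.** *If $h\to0$ and $nh^m/\log n\to\infty$, then almost surely, for all large $n$ and all $f\in C^2(M)$,*

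$$\big|S_{\lambda,h,n}(f)-c\,S_{\Delta_\gamma}(f)\big|\le C\left(h+\sqrt{\frac{\log n}{nh^m}}\right)\|f\|_{C^2}^2. \tag{1}$$

We prove this in Theorem 1 and deduce Hein's theorem as Theorem 2.

## 3 Elementary estimates on compact submanifolds with boundary

Let $M\subset\mathbb R^d$ be a smooth compact embedded submanifold of dimension $m\ge1$, with possibly empty boundary. All distances are Euclidean. We regard $T_xM$ as a linear subspace of $\mathbb R^d$, so that $\nabla f(x)\in T_xM\subset\mathbb R^d$. The boundary layer of width $r$ is

$$N(r)=\{x\in M:\operatorname{dist}(x,\partial M)\le r\},$$

which is empty if $\partial M$ is. In this section $C$ denotes constants depending only on $M$ and the atlas that we now fix.

### 3.1 A finite atlas

Let $B(r)$ be the open ball of radius $r$ about $0$ in $\mathbb R^m$. Each point of $M$ is the center $\phi(0)$ of a smooth chart $\phi:H\cap B(3)\to M$. Here $H$ is $\mathbb R^m$ or the half-space $\{u_m\ge0\}$, and $\phi(u)\in\partial M$ exactly when $u\in\partial H$. Fix finitely many such charts for which the sets $\phi(H\cap B(1))$ cover $M$, and restrict each to the compact convex set $U=H\cap\overline{B(2)}$.

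There are $L\ge1$ and $r_0>0$ with the following properties.

- **(A1)** For each chart, all $u,w\in U$ and all $v\in\mathbb R^m$,
$$\|u-w\|/L\le\|\phi(u)-\phi(w)\|\le L\|u-w\|,\qquad \|D\phi(u)v\|\ge\|v\|/L.$$
- **(A2)** Every $x\in M$ can be written as $x=\phi(u)$ with $\|u\|<1$ in one of the charts, and then $\phi(U)$ contains all $y\in M$ with $\|y-x\|\le r_0$.

Property (A1) holds because an injective immersion of a compact convex set is bi-Lipschitz. Property (A2) holds because $\phi(H\cap\overline{B(1)})$ and $M\setminus\phi(H\cap B(2))$ are disjoint compact sets.

We write $\|f\|_{C^l}$ for the largest absolute value on $U$ of a derivative of $f\circ\phi$ of order at most $l$, taken over all the charts. Since $M$ is compact, this is equivalent to the other usual definitions of the $C^l$ norm.

### 3.2 Taylor expansion, boundary layer and cells

**Lemma 1.**

*(a) For $x,y\in M$ with $\|y-x\|\le r_0$,*

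$$|f(y)-f(x)|\le C\|f\|_{C^1}\|y-x\|,\qquad |f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le C\|f\|_{C^2}\|y-x\|^2.$$

*(b) For $0<r\le r_0$ we have $\operatorname{vol}(N(r))\le Cr$.*

*(c) For $0<h\le1$ there is a partition of $M$ into at most $Ch^{-m}$ Borel sets, each of diameter at most $Ch$ and volume at most $Ch^m$.*

**Proof.** (a) Write $x=\phi(u)$ and $y=\phi(w)$ using (A2), so that $\|w-u\|\le L\|y-x\|$. The first bound is the mean value inequality on $U$. For the second, apply Taylor's formula on $U$ to $f\circ\phi-\langle\nabla f(x),\phi\rangle$. Its differential vanishes at $u$ by the definition of the gradient, and its second derivatives are bounded by $C\|f\|_{C^2}$.

(b) Let $x=\phi(u)\in N(r)$ be written as in (A2). A nearest boundary point is $\phi(w)$ for some $w\in U$ with $w_m=0$, so $0\le u_m\le Lr$. Thus $N(r)$ is covered by the Lipschitz images of finitely many bounded slabs of thickness $Lr$.

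(c) Cut each $U$ by a grid of cubes of side $h$. List the images of the pieces and remove from each image the preceding ones. $\square$

## 4 Uniform convergence of the graph regularizer

### 4.1 Assumptions

**Assumption 1.**

- *$M$ is as in Section 3.*
- *The $X_i$ are i.i.d. with law $P=p\,dV$, where $p\in C^1(M)$ is strictly positive.*
- *The kernel $k:[0,\infty)\to[0,\infty)$ is Lipschitz on $(0,\infty)$ and not identically zero. It vanishes at $0$ and on $(R^2,\infty)$, for some $R>0$.*

This includes the setting of [13], where $p$ is $C^3$ and $k$ is in addition non-increasing and $C^2$ with bounded derivatives on $(0,\infty)$. From now on, $C$ and the constants in $O(\cdot)$ may also depend on $p$, $k$ and $\lambda$. They never depend on $n$, $h$, $\epsilon$, the function $f$ or the sample.

Let $\mathcal F_\alpha$ be the Hölder space of [13, Definition 5], with norm $\|\cdot\|_\alpha$, and let $\mathcal F_\alpha(s)$ be its ball of radius $s$. This norm bounds, in normal coordinates, all derivatives of order less than $\alpha$ and the Hölder constants of the highest ones. For $\alpha>2$ it therefore controls two derivatives:

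$$\|f\|_{C^2}\le C\|f\|_\alpha. \tag{2}$$

We use no other property of $\mathcal F_\alpha$.

Let $K$ be the Lipschitz function on $\mathbb R^d$ that equals $k(\|z\|^2)$ for $z\neq0$, and let $\Pi_x$ be the orthogonal projection onto $T_xM$. By rotational symmetry,

$$\int_{T_xM}K(z)\,dz=C_1,\qquad\int_{T_xM}K(z)\,zz^{\top}dz=C_2\,\Pi_x. \tag{3}$$

We denote by $\Psi$ the finite family consisting of $K$ and the entries of $K(z)zz^\top$. Each $\psi\in\Psi$ is Lipschitz and vanishes for $\|z\|>R$.

### 4.2 Results and proofs

We first compute the local averages

$$I_h\psi(x)=\frac1{h^m}\int_M\psi\Big(\frac{y-x}{h}\Big)\,dP(y).$$

**Proposition 1.** *Let $Rh\le\min\{r_0,1/L\}$ and $x\in M$. Then*

*(a) $P\{y:\|y-x\|\le Rh\}\le Ch^m$, and hence $|I_h\psi(x)|\le C$ for $\psi\in\Psi$;*

*(b) $I_hK(x)\ge\frac12C_1p(x)-Ch$;*

*(c) if $x\notin N(L^2Rh)$, then $I_h\psi(x)=p(x)\int_{T_xM}\psi(z)\,dz+O(h)$ for $\psi\in\Psi$.*

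*The constants do not depend on $x$.*

**Proof.** Write $x=\phi(u)$ as in (A2), and put

$$H'=(H-u)/h,\qquad W=\{v\in H':\|v\|\le LR\},\qquad J=\sqrt{\det(D\phi^\top D\phi)}.$$

Then $u+hW\subset U$. By (A1) and (A2), the set $\phi(u+hW)$ contains all points of $M$ within distance $Rh$ of $x$. This gives (a), and also

$$\begin{aligned}
I_h\psi(x)&=\int_W\psi\Big(\frac{\phi(u+hv)-\phi(u)}h\Big)\,p(\phi(u+hv))\,J(u+hv)\,dv\\
&=p(x)\int_W\psi\big(D\phi(u)v\big)\,J(u)\,dv+O(h).
\end{aligned}$$

The second line holds because the difference quotient is $D\phi(u)v+O(h)$ and $\psi$, $p\circ\phi$, $J$ are bounded and Lipschitz.

By (A1) the last integrand vanishes for $\|v\|>LR$, so we may replace $W$ by $H'$. The substitution $z=D\phi(u)v$ then gives the integral of $\psi$ over $D\phi(u)H'$. This set is $T_xM$ or a half-space of $T_xM$ containing $0$. Since $K$ is radial and non-negative, (b) follows.

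Now let $x\notin N(L^2Rh)$. If $H$ is a half-space, the boundary point $\phi(u_1,\dots,u_{m-1},0)$ lies within distance $Lu_m$ of $x$, so $u_m>LRh$. For both kinds of chart, $W$ is therefore the full ball of radius $LR$. We may replace it by $\mathbb R^m$, and the same substitution gives (c). $\square$

Next we collect everything we need to know about the sample. Let $P_n=\frac1n\sum_i\delta_{X_i}$ and $Z_{ij}=(X_j-X_i)/h$. The sample points are almost surely distinct, so the degree and the local second moment at $X_i$ are

$$d_i=\frac1{nh^m}\sum_{j\ne i}K(Z_{ij}),\qquad A_i:=\frac1{nh^m}\sum_{j\ne i}K(Z_{ij})\,Z_{ij}Z_{ij}^\top .$$

Put $N=N((L^2+1)Rh)$. Let $\mathcal Q$ be the partition of Lemma 1(c), with each cell split into its parts inside and outside $N$.

**Proposition 2.** *There is a constant $C$ such that for $0<h,\epsilon\le1/C$ and $nh^m\ge1$, the following hold together with probability at least $1-Cn\,e^{-nh^m\epsilon^2/C}$:*

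*(i) $1/C\le d_i\le C$ for all $i$;*

*(ii) $d_i=C_1p(X_i)+O(h+\epsilon)$ and $A_i=C_2\,p(X_i)\Pi_{X_i}+O(h+\epsilon)$ whenever $X_i\notin N(L^2Rh)$;*

*(iii) $\sum_{Q\in\mathcal Q}|P_n(Q)-P(Q)|\le C\epsilon$.*

**Proof.** Bernstein's inequality [2, Chapter 2] states that for i.i.d. real variables $Y_1,\dots,Y_l$ with $|Y_1|\le a$ and $\mathbb E\,Y_1^2\le\sigma^2$, and for $t>0$,

$$\Pr\Big(\Big|\frac1l\sum_{j=1}^lY_j-\mathbb E\,Y_1\Big|>t\Big)\le2\exp\Big(-\frac{lt^2}{2\sigma^2+4at/3}\Big).$$

We apply it with $t=\epsilon h^m$ to two kinds of variables:

- for each $Q\in\mathcal Q$, the $n$ variables $\mathbf 1_Q(X_j)$;
- for each $i$ and each $\psi\in\Psi$, conditionally on $X_i$, the $n-1$ variables $\psi(Z_{ij})$ with $j\ne i$.

By Lemma 1(c) and Proposition 1(a) we may take $a=C$ and $\sigma^2=Ch^m$ in both cases. Each exceptional event thus has probability at most $2e^{-nh^m\epsilon^2/C}$, and there are at most $Ch^{-m}+|\Psi|n\le Cn$ of them.

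Suppose that none occurs. Summing over the cells gives (iii). Since $1/n\le h^m\le h$, we also have, for all $i$ and all $\psi\in\Psi$,

$$\frac1{nh^m}\sum_{j\ne i}\psi(Z_{ij})=\frac{n-1}{n}\,I_h\psi(X_i)+O(\epsilon)=I_h\psi(X_i)+O(h+\epsilon).$$

For small $h$ and $\epsilon$, Proposition 1(a) and (b) now give (i). Proposition 1(c) and (3) give (ii). $\square$

The event in Proposition 2 does not refer to any function $f$. On this event the uniform estimate is a deterministic computation.

**Theorem 1.** *There is a constant $C$ such that for $0<h,\epsilon\le1/C$ and $nh^m\ge1$, with probability at least $1-Cn\,e^{-nh^m\epsilon^2/C}$,*

$$\big|S_{\lambda,h,n}(f)-c\,S_{\Delta_\gamma}(f)\big|\le C(h+\epsilon)\,\|f\|_{C^2}^2\qquad\text{for all }f\in C^2(M).$$

*In particular, if $h\to0$ and $nh^m/\log n\to\infty$, then almost surely there is an $n_0$ such that (1) holds for all $n\ge n_0$ and all $f\in C^2(M)$.*

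**Proof.** We work on the event of Proposition 2 and put $\eta=h+\epsilon$. By homogeneity we may assume $\|f\|_{C^2}\le1$. Define

$$E_i=\frac1{2nh^m}\sum_{j\ne i}\frac{K(Z_{ij})}{(d_id_j)^\lambda}\Big(\frac{f(X_j)-f(X_i)}h\Big)^2,\qquad G=c\,\|\nabla f\|^2p^{1-2\lambda}.$$

Then $S_{\lambda,h,n}(f)=\frac1{n-1}\sum_iE_i$ and $c\,S_{\Delta_\gamma}(f)=\int G\,dP$. Moreover $\|G\|_{C^1}\le C$.

*The energy at one vertex.* Only neighbors $X_j$ with $\|Z_{ij}\|\le R$ contribute to $E_i$. For these, Lemma 1(a) gives

$$\Big(\frac{f(X_j)-f(X_i)}h\Big)^2=\langle\nabla f(X_i),Z_{ij}\rangle^2+O(h). \tag{4}$$

The right side is bounded, and the coefficients $K(Z_{ij})/(nh^m)$ sum over $j\neq i$ to $d_i$. By (i), therefore, $E_i=O(1)$ for every $i$.

If $X_i\notin N$, then $X_i$ and all its neighbors $X_j$ lie outside $N(L^2Rh)$, and $p(X_j)=p(X_i)+O(h)$. The map $t\mapsto t^{-\lambda}$ is Lipschitz on compact subsets of $(0,\infty)$, so (i) and (ii) give

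$$(d_id_j)^{-\lambda}=(C_1p(X_i))^{-2\lambda}+O(\eta).$$

Inserting this and (4) into $E_i$, and then using (ii) for $A_i$, we obtain

$$E_i=\frac{\langle\nabla f(X_i),A_i\nabla f(X_i)\rangle}{2\,(C_1p(X_i))^{2\lambda}}+O(\eta)=G(X_i)+O(\eta).$$

*The sum over the vertices.* We use this estimate outside $N$, and the boundedness of $E_i$ and $G$ inside $N$. Since $1/n\le h$,

$$S_{\lambda,h,n}(f)=\int G\,dP_n+O\big(\eta+P_n(N)\big).$$

The layer $N$ is a union of cells, so (iii) and Lemma 1(b) give $P_n(N)\le P(N)+C\epsilon=O(\eta)$. Finally, by Lemma 1(a), replacing $G$ on each cell by one of its values there changes it by $O(h)$. Hence

$$\Big|\int G\,dP_n-\int G\,dP\Big|\le\|G\|_\infty\sum_{Q\in\mathcal Q}|P_n(Q)-P(Q)|+Ch=O(\eta).$$

This proves the first statement. For the second, take $\epsilon^2=3C\log n/(nh^m)$, with the constant $C$ of the first statement. For large $n$ the exceptional probability is at most $Cn^{-2}$, and the Borel–Cantelli lemma applies. $\square$

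Hein's theorem now follows by comparing exponents. In [13] it is stated for $\alpha\ge3$, and its last assertion carries the stronger hypothesis $nh^\beta/(\log n)^{(4\alpha+2m)/\alpha}\to\infty$, with $\beta$ as below.

**Theorem 2 (cf. [13, Theorem 6]).** *Let $\alpha>2$ and $\beta=\frac{m^2+m+\alpha m}{\alpha}$. If $h\to0$ and $nh^\beta\to\infty$, then almost surely, uniformly in $s>0$,*

$$\sup_{f\in\mathcal F_\alpha(s)}\big|S_{\lambda,h,n}(f)-c\,S_{\Delta_\gamma}(f)\big|=O\left(\frac{s^2}{(nh^{\beta})^{\frac{\alpha}{2\alpha+m}}}\right)+O(s^2h).$$

*The order of this bound is smallest for $h\asymp n^{-\frac{\alpha}{2\alpha+2m+m^2+m\alpha}}$, where it is $O(s^2h)$. Moreover, whenever $h\to0$ and $nh^\beta\to\infty$, almost surely*

$$\lim_{n\to\infty}S_{\lambda,h,n}(f)=c\int_M\|\nabla f\|^2p^{2-2\lambda}\,dV\qquad\text{for all }f\in\mathcal F_\alpha .$$

**Proof.** Put $\theta=\frac{\alpha}{2\alpha+m}$, so that $\theta<\frac12$, and note that $\beta>m$. For large $n$ we have $n^{-1/\beta}\le h\le1$. Thus $nh^m\ge n^{1-m/\beta}$ grows at least like a positive power of $n$. Consequently Theorem 1 applies, and for large $n$,

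$$\sqrt{\frac{\log n}{nh^m}}\le(nh^m)^{-\theta}\le(nh^\beta)^{-\theta}.$$

The bound follows from (1) and (2).

One of its terms decreases in $h$ and the other increases. They are equal when $h^{\beta+1/\theta}=1/n$, and $\beta+1/\theta=(2\alpha+2m+m^2+m\alpha)/\alpha$. This choice of $h$ is admissible, since $nh^\beta=h^{-1/\theta}\to\infty$.

The last assertion follows because the bound holds for all $s$ on a single event of probability one. $\square$

Theorem 1 gives more than Theorem 2. With $h=(\log n/n)^{1/(m+2)}$, the error on the unit ball of $C^2(M)$ is $O\big((\log n/n)^{1/(m+2)}\big)$, whereas the exponent in Theorem 2 is $\frac1{m+2}\cdot\frac{\alpha}{\alpha+m}$. The factor $\frac{\alpha}{\alpha+m}$ is thus a loss caused by covering the function class. We do not claim that the rate in (1) is optimal.
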